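# A short proof of the semiparametric Bernstein–von Mises theorem for multivariate Hawkes processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duverger and Rousseau (2026) established a semiparametric Bernstein–von Mises (BvM) theorem for linear multivariate Hawkes processes under random series priors. We give a short, self-contained proof of their theorem. It uses no tests, renewal times, coupling or chaining, and no earlier result on posterior contraction. Counting isolated points gives a pathwise lower bound on the Hellinger distance between intensities. A single exponential inequality then yields both $L_2$ contraction and the required expansion of the likelihood. The proof also shows that the additional prior mass conditions previously imposed for nonlinear link functions are unnecessary.

## 1. Introduction

### 1.1. Hawkes processes

A linear Hawkes process [8] is a point process $N=(N^1,\dots,N^K)$ in which each point raises the rate of later points. Its parameter $f=(\nu,\mathbf h)$ consists of background rates $\nu_k$ and interaction functions $h_{l,k}$. Nonparametric estimation of $f$ by the Lasso was studied in [7]. Posterior contraction in $L_1$ was obtained in [4], and extended to nonlinear processes in [16] and to high dimension in [14].

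For a smooth real functional $\psi(f)$, such as $\nu_k$ or $\int h_{l,k}$, Duverger and Rousseau [5, Theorem 3.2] proved that the marginal posterior is asymptotically Gaussian with the efficient variance, up to an explicit bias. Their proof starts from the $L_1$ theory of [16] and upgrades it to $L_2$ with tests built on renewal times. It then controls the remainders of the local asymptotic normality (LAN) expansion by a coupling with independent blocks and generic chaining. With its lemmas, it takes some thirty pages.

### 1.2. Our contribution

We reprove this theorem, with the same conclusion and fewer assumptions. There are three simplifications.

1. **Isolated points.** After an isolated point of mark $l$, the $k$-th intensity traces out the function $\nu_k+h_{l,k}$. There are of order $T$ such points in $[0,T]$. This gives one lower bound on the Hellinger distance, valid for all parameters at once, and leads directly to $L_2$ contraction.
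2. **One union bound, used twice.** The rate condition of [5] leaves a power of $T$ to spare. A union bound over one fine grid therefore controls both the likelihood ratio and the martingale remainder.
3. **Expanding only the increment.** We expand the change in log-likelihood under a shift of size $T^{-1/2}$, instead of subtracting two LAN expansions. Apart from a martingale, the only fluctuation left is a linear form, and a variance bound suffices for it.

Several ingredients are borrowed. The final Laplace transform argument comes from [13, 2], and the choice of shift and centring is that of [5]. The use of prior mass and sieves follows [6]. Contraction through uniform likelihood ratio bounds appears in [15], and exponential inequalities for the Hellinger analysis of counting processes appear in [17]. Configurations with few points are used to bound expectations from below in [7, 4, 5], and to construct tests in [16, 5]. Here we use them pathwise. Exponential moments of Hawkes processes are known [12, 11], and we include a short proof.

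Section 2 states the results and Section 3 discusses them. The proofs are in Sections 4 to 6.

### 1.3. Setup and notations

Fix $A>0$ and write $[K]=\{1,\dots,K\}$. We view a pair $v=(\xi,\mathbf g)$, with $\xi\in\mathbb R^K$ and $g_{l,k}:[0,A]\to\mathbb R$, as one function on
$$\mathcal X=[K]\sqcup([K]^2\times[0,A]).$$
This space carries counting measure on the first part and Lebesgue measure on each copy of $[0,A]$. Norms $\|\cdot\|_p$, products and inequalities refer to functions on $\mathcal X$. Set
$$\tilde\lambda_t^k(v)=\xi_k+\sum_{l}\int_{[t-A,t)}g_{l,k}(t-s)\,dN_s^l,\qquad \lambda^k_t(f)=\tilde\lambda^k_t(f)_+,\qquad n_t=N([t-A,t)).$$

The true parameter $f^0=(\nu^0,\mathbf h^0)$ has $\nu_k^0>0$ and bounded $h^0_{l,k}\ge0$. The matrix $\rho^0=(\int h^0_{l,k})_{l,k}$ has spectral radius less than $1$. Under $\mathbb P_0$, the process $N$ is stationary with intensity $\lambda^0=\lambda(f^0)$, and it is observed on $[-A,T]$.

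For a process $G=(G^k_t)$, the integrals $\int G\,dN$ and $\int G\,dt$ run over $[0,T]$ and include the sum over $k$. We write $d\bar N=dN-\lambda^0dt$. The log-likelihood and the score are
$$L_T(f)=\int\log\lambda(f)\,dN-\int\lambda(f)\,dt,\qquad W_T(v)=\frac1{\sqrt T}\int\frac{\tilde\lambda(v)}{\lambda^0}\,d\bar N .$$
The empirical and LAN inner products are
$$\langle v,w\rangle_T=\frac1T\int\frac{\tilde\lambda(v)\tilde\lambda(w)}{\lambda^0}\,dt,\qquad \langle v,w\rangle_L=\mathbb E_0\langle v,w\rangle_T .$$
By stationarity the latter does not depend on $T$. Lemma 4.1 shows that $\|\cdot\|_L$ and $\|\cdot\|_2$ are equivalent.

We write $\lesssim$ for an inequality up to a constant, and $\preceq$ for an inequality up to a factor $C(\log T)^C$. Constants never depend on $T$, on the dimension $j$ or on the parameter $f$, and $T$ is always taken large enough. Changing functions on a null subset of $[0,A]$ affects only a predictable Lebesgue-null set of times, which almost surely contains no point of $N$. We therefore treat essential bounds as holding everywhere.

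We use three classical facts.

**(F1) Cluster representation** ([9], [3, Example 8.3(c)]). Ancestors of mark $l$ arrive as a Poisson process of rate $\nu_l^0$. Independently, each point $s$ of mark $l$ has children of mark $k$ forming a Poisson process with intensity $h^0_{l,k}(\cdot-s)$. The families of the ancestors, called clusters, form a Poisson process whose superposition is $N$.

**(F2) Poincaré inequality** ([18, 10]). Let $Y$ be a square integrable function of a Poisson process with $\sigma$-finite intensity $\mu$. Then $\operatorname{Var}Y\le\int\mathbb E(D_cY)^2\mu(dc)$, where $D_cY$ is the change in $Y$ when the point $c$ is added.

**(F3) Martingale identities** ([1, Chapters III and VI]). For predictable $G$, we have $\mathbb E_0(\int G\,d\bar N)^2=\mathbb E_0\int G^2\lambda^0dt$ when the right side is finite. If $G\ge0$ and $\int G\lambda^0dt<\infty$ almost surely, then $\mathbb E_0e^{\Lambda(G)}\le1$, where
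$$\Lambda(G)=\int\log G\,dN-\int(G-1)\lambda^0dt .$$
In particular $\mathbb E_0e^{L_T(f)-L_T(f^0)}\le1$.

## 2. Main results for Bayesian inference

### 2.1. Prior model

The prior is that of [5]. For $j\ge1$, let $B_j$ be a family of $j$ bounded, linearly independent functions on $[0,A]$, with span $\tilde{\mathcal H}(j)$. We assume that $\tilde{\mathcal H}(j)\subseteq\tilde{\mathcal H}(Rj)$ for some integer $R\ge2$, and that
$$\|\theta\|_2\asymp\gamma(j)\|\theta^\top B_j\|_2,\qquad \|\theta^\top B_j\|_\infty\lesssim\sqrt j\,\|\theta^\top B_j\|_2\qquad(\theta\in\mathbb R^j),\tag{2.1}$$
where $\gamma$ and $1/\gamma$ grow at most polynomially. Put $\mathcal E_j=\mathbb R^K\times\tilde{\mathcal H}(j)^{K^2}$.

Draw $\nu$ from a positive continuous density on $(0,\infty)^K$. Independently, draw $J$ and then $\boldsymbol\theta\in\mathbb R^{K^2J}$. For some $\alpha>1$, $c_1>0$ and some function $U$, these laws satisfy
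$$\Pi_\nu(\|\nu\|_\infty\ge x)\lesssim x^{-\alpha},\qquad \Pi_J(j)\asymp e^{-c_1j\log j},\qquad \Pi_{\boldsymbol\theta|j}(\|\boldsymbol\theta\|_\infty\ge x)\lesssim je^{-U(x)}.$$
Given a non-decreasing $L$-Lipschitz link function $\varphi$, set
$$\tilde h_{l,k}=\theta_{l,k}^\top B_J,\qquad \tilde f=(\nu,\tilde{\mathbf h}),\qquad f=\Phi(\tilde f):=(\nu,\varphi(\tilde{\mathbf h})).$$

Let $\rho_+=(\int h_{l,k}^+)_{l,k}$, and consider the parameters with $\nu_k>\max_l\|h^-_{l,k}\|_\infty$ for all $k$. Among them, $\mathcal F_R$ consists of those for which $\rho_+$ has spectral radius less than $1$. The set $\mathcal F_R^e$ consists of those for which $\rho_+$ has $\ell_1$ operator norm at most $H$, where $H>0$ is at least twice the norm of $\rho^0$. Both sets contain an $L_\infty$ ball around $f^0$.

The prior $\Pi$ is the above law of $(J,\nu,\boldsymbol\theta)$ restricted to $\{f\in\mathcal F^e_R\}$. We leave it unnormalised, which does not affect the posterior $d\Pi(\cdot|N)\propto e^{L_T(f)}d\Pi$.

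**Assumption (L).** We have $f^0=\Phi(\tilde f^0)$ with $\tilde f^0=(\nu^0,\tilde{\mathbf h}^0)$, where the $\tilde h^0_{l,k}$ take values in a compact interval $I$. On a neighbourhood of $I$, the link $\varphi$ is $C^2$ and $\varphi'>0$.

**Assumption (P1).** For some $c_2>0$ and some integer $c_3\ge1$, set $c_4=5c_3(c_1+c_2)+11$ and $J_0=4c_4/(c_1c_3)$. There is a sequence $\bar\varepsilon_T\to0$ with $T\bar\varepsilon_T^2\gtrsim(\log T)^3$ such that, with
$$\varepsilon_T=\bar\varepsilon_T\log T,\qquad \bar J_T=c_3\lceil T\bar\varepsilon_T^2\log T\rceil,\qquad J_T=J_0\bar J_T,$$
we have for all $j\in[\bar J_T,RJ_T]$
$$\Pi_{\boldsymbol\theta|j}\big(0\le\tilde h_{l,k}-\tilde h^0_{l,k}\le\bar\varepsilon_T/L\ \text{ for all }l,k\big)\ge e^{-c_2j\log T}.$$
Moreover $U(M_T)\ge c_4T\varepsilon_T^2$ for some $M_T\to\infty$ of at most polynomial growth.

**Assumption (R).** The sequence $\eta_T=\sqrt T\varepsilon_T^2$ satisfies $(\log T)^c\eta_T\to0$ for every $c>0$.

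These assumptions follow from those of [5, Theorem 3.2]. Assumption (P1) is the same. Assumption (L) is trivial for the identity link, and otherwise follows from the smoothness part of their Assumption (A'). Their condition $\sqrt T\varepsilon_T^{2(1-\delta)}\to0$ makes $\eta_T$ polynomially small, which gives (R).

### 2.2. Posterior contraction

**Theorem 2.1.** *Under (L), (P1) and (R), there is a constant $C$ such that*
$$\Pi\Big(\{J\le J_T\}\cap\big\{\|\boldsymbol\theta\|_\infty>M_T\ \text{ or }\ \|\tilde f-\tilde f^0\|_2>C\varepsilon_T\big\}\,\Big|\,N\Big)\xrightarrow{\mathbb P_0}0 .$$

As in [5], fix sets $\mathcal J_T$ of integers in $[1,J_T]$ such that $\Pi(J\in\mathcal J_T|N)\to1$ in probability. Fix also $M>0$, and a constant $C_1$ such that $\Pi(\|f-f^0\|_1>C_1\varepsilon_T|N)\to0$ in probability. By Theorem 2.1, every large $C_1$ has this property. Define
$$\mathcal A_T(j)=\big\{J=j,\ f\in\mathcal F_R,\ \|\boldsymbol\theta\|_\infty\le M_T,\ \|f-f^0\|_1\le C_1\varepsilon_T,\ \|\tilde f-\tilde f^0\|_2\le M\varepsilon_T\log T\big\},$$
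and let $\mathcal A_T=\bigcup_{j\in\mathcal J_T}\mathcal A_T(j)$.

### 2.3. The BvM property

Consider a functional with the expansion
$$\psi(f)=\psi(f^0)+\langle f-f^0,\tilde\psi^0_2\rangle_2+r(f,f^0),\qquad\tilde\psi_2^0\in L_2(\mathcal X).$$
Its least favourable direction $w=\tilde\psi_L^0$ is defined by $\langle\cdot,w\rangle_L=\langle\cdot,\tilde\psi^0_2\rangle_2$. Let $\hat\psi_T$ satisfy
$$\hat\psi_T=\psi(f^0)+T^{-1/2}W_T(w)+o_{\mathbb P_0}(T^{-1/2}).$$

Let $\bar\varphi^0$ be the function on $\mathcal X$ equal to $1$ on $[K]$ and to $\varphi'(\tilde{\mathbf h}^0)$ elsewhere. It is bounded away from $0$ and $\infty$. Put $\langle v,v'\rangle_{L,\varphi}=\langle\bar\varphi^0v,\bar\varphi^0v'\rangle_L$. Let $P^j_{L,\varphi}$ and $P_2^j$ be the orthogonal projections onto $\mathcal E_j$ for $\langle\cdot,\cdot\rangle_{L,\varphi}$ and $\langle\cdot,\cdot\rangle_2$. Set
$$p=w/\bar\varphi^0,\qquad p_j=P^j_{L,\varphi}\,p,\qquad w_j=\bar\varphi^0p_j,\qquad \tilde f^{0,j}=P^j_{L,\varphi}\tilde f^0.$$
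In [5], $p$ and $p_j$ are written $\tilde\psi^0_{L,\varphi}$ and $\tilde\psi^{0,j}_{L,\varphi}$. The shifted parameter and the bias are
$$f_{u,j}=\Phi\big(\tilde f-up_j/\sqrt T\big),\qquad \mathcal B_{j,T}=-\langle\tilde f^0-\tilde f^{0,j},p-p_j\rangle_{L,\varphi}+T^{-1/2}W_T(w_j-w).$$

**Theorem 2.2.** *Assume (L), (P1), (R) and the following conditions.*

*(i) The function $\tilde\psi_2^0$ is bounded, the functional components of the $p_j$ are bounded uniformly in $j$, and $\kappa_T:=\max_{j\in\mathcal J_T}\|p-P_2^jp\|_2\to0$.*

*(ii) $\sqrt T\sup_{\mathcal A_T}|r(f,f^0)|\to0$.*

*(iii) For every $u$ in a neighbourhood of $0$,*
$$\sum_{j\in\mathcal J_T}\frac{\int_{\mathcal A_T(j)}e^{L_T(f_{u,j})}d\Pi}{\int_{\mathcal A_T(j)}e^{L_T(f)}d\Pi}\,\Pi(J=j|N)\xrightarrow{\mathbb P_0}1,$$
*where terms with $\Pi(\mathcal A_T(j))=0$ are omitted.*

*Then, with $d_{BL}$ the bounded Lipschitz metric and $\mathcal L^\Pi(\cdot|N)$ the posterior law,*
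$$d_{BL}\Big(\mathcal L^\Pi\big(\sqrt T(\psi(f)-\hat\psi_T-\mathcal B_{J,T})\,\big|\,N\big),\ \mathcal N\big(0,\|\tilde\psi^0_L\|_L^2\big)\Big)\xrightarrow{\mathbb P_0}0 .$$

Conditions (i)–(iii) and the conclusion are those of [5, Theorem 3.2], so Theorem 2.2 contains that result.

**Corollary 2.1.** *If in addition $\sqrt T\varepsilon_T\kappa_T\to0$, the conclusion holds with $\mathcal B_{J,T}$ replaced by $0$.*

## 3. Discussion

For a nonlinear link, [5] imposes three further prior mass bounds: two in Assumption (P2) and one in Assumption (A'). None is needed here, because the monotonicity of $\varphi$ and (2.1) already exclude large local deviations of $\tilde{\mathbf h}$. We also do not need a third derivative of $\varphi$. In the setting of the BvM theorem, the $L_2$ rate improves from $\varepsilon_T\log T$ to $\varepsilon_T$. Accordingly, the condition of Corollary 2.1 is weaker by a factor $\log T$ than that of [5, Corollary 3.1].

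The convolution theorem of [5], the regularity of the least favourable direction, and the verification of (i)–(iii) for particular priors are separate results of that paper. We neither use nor revisit them.

## 4. Proofs of Section 2

### 4.1. Preliminary estimates

We use repeatedly that
$$J_T\log T\asymp T\varepsilon_T^2\gg\log T,\qquad T^{-1/2}\le\varepsilon_T,\qquad T^{-1/2}\le\eta_T,\qquad\sqrt{J_T}\,\varepsilon_T\lesssim\eta_T .$$

We also need an inverse inequality. For $j\le J_T$ and $\tilde f\in\mathcal E_j$,
$$\|\tilde f-\tilde f^0\|_\infty\lesssim\sqrt{J_T}\,\big(\|\tilde f-\tilde f^0\|_2+\varepsilon_T\big).\tag{4.1}$$
To see this, choose $i\ge0$ such that $j'=R^ij\in[\bar J_T,RJ_T]$. By (P1), some $\tilde f^*\in\mathcal E_{j'}$ satisfies $\|\tilde f^*-\tilde f^0\|_\infty\lesssim\varepsilon_T$. Since $\mathcal E_j\subseteq\mathcal E_{j'}$, we can apply (2.1) to $\tilde f-\tilde f^*$, and (4.1) follows.

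The following three lemmas are proved in Sections 5 and 6.

**Lemma 4.1.** *There are a constant $C_0$ and events $\Omega_T$, with $\mathbb P_0(\Omega_T)\to1$, on which:*

*(a) $\sup_{0\le t\le T}n_t\le C_0\log T$ and $N([-A,T])\lesssim T\log T$;*

*(b) $\|v\|_T\preceq\|v\|_2$ for all $v\in L_2(\mathcal X)$;*

*(c) $\int(\tilde\lambda(v)^2\wedge1)\,\mathbf 1_{\{n_t\le1\}}\,dt\gtrsim T\,\big\||v|\wedge1\big\|_2^2$ for all $v\in L_2(\mathcal X)$.*

*Moreover, $\|\cdot\|_L$ and $\|\cdot\|_2$ are equivalent.*

Note that $|\tilde\lambda^k_t(v)|\le(1+n_t)\|v\|_\infty$. In particular $\int\lambda^0dt\lesssim T\log T$ on $\Omega_T$.

**Lemma 4.2.** *For any bounded $w$, we have $|\langle v,w\rangle_L|\lesssim\|v\|_1\|w\|_\infty$ and*
$$\mathbb E_0\sup_{\|v\|_2\le1}\big(\langle v,w\rangle_T-\langle v,w\rangle_L\big)^2\lesssim\|w\|_\infty^2/T .$$

Define the sieve
$$\mathcal S_T=\big\{(j,\nu,\boldsymbol\theta):\ j\le J_T,\ \|\nu\|_\infty\le e^{c_4T\varepsilon_T^2},\ \|\boldsymbol\theta\|_\infty\le M_T\big\}.$$

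**Lemma 4.3.** *Let $G_\sigma\ge1/T$ be bounded-path predictable processes, indexed by $\sigma$ in a deterministic subset of $\mathcal S_T$. Suppose that on $\Omega_T$*
$$\sup_{t,k}|G_\sigma-G_{\sigma'}|\le T^2\|\tilde f-\tilde f'\|_\infty$$
*whenever $\sigma$ and $\sigma'$ have the same dimension $j$. Then, for some constant $C_2$, with probability tending to $1$,*
$$\sup_\sigma\Lambda(G_\sigma)\le C_2T\varepsilon_T^2 .$$

### 4.2. Proof of Theorem 2.1

**The denominator.** Let $D_T=\int e^{L_T(f)-L_T(f^0)}d\Pi$, and consider
$$\mathcal V_T=\{J=\bar J_T,\ \ 0\le\nu-\nu^0\le\bar\varepsilon_T,\ \ 0\le\tilde{\mathbf h}-\tilde{\mathbf h}^0\le\bar\varepsilon_T/L\}.$$
On $\mathcal V_T$ we have $0\le f-f^0\le\bar\varepsilon_T$, so $f\in\mathcal F_R^e$. Put $c_5=c_3(c_1+c_2)+2\le c_4-1$. Since $\bar J_T\log T\sim c_3T\varepsilon_T^2$ and $\bar J_T\le T$, Assumption (P1) gives
$$\Pi(\mathcal V_T)\ge e^{-(c_5-1)T\varepsilon_T^2}.$$
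For $f\in\mathcal V_T$, the process $a=\tilde\lambda(f-f^0)/\lambda^0$ is non-negative, and
$$L_T(f)-L_T(f^0)=\int\log(1+a)\,d\bar N+\int\big(\log(1+a)-a\big)\lambda^0dt .$$
By (F3) and the bounds $0\le\log(1+a)\le a$ and $a-\log(1+a)\le a^2$,
$$\mathbb E_0|L_T(f)-L_T(f^0)|\le\sqrt T\|f-f^0\|_L+T\|f-f^0\|_L^2\lesssim T\bar\varepsilon_T^2=o(T\varepsilon_T^2).$$
Jensen's inequality for $\Pi(\cdot|\mathcal V_T)$ and Markov's inequality now give, with probability tending to $1$,
$$D_T\ge e^{-c_5T\varepsilon_T^2}.\tag{4.2}$$

**Outside the sieve.** The set $\{J\le J_T\}\setminus\mathcal S_T$ has prior mass $\lesssim J_Te^{-c_4T\varepsilon_T^2}$. By (F3), Fubini's theorem and (4.2), its posterior mass is $O_{\mathbb P_0}(J_Te^{-T\varepsilon_T^2})=o_{\mathbb P_0}(1)$.

**On the sieve.** Take $G=\sqrt{\lambda(f)/\lambda^0}\vee T^{-1}$. On $\Omega_T$ it is Lipschitz in $\tilde f$ with constant $O(T\log T)$, so Lemma 4.3 applies. Hence, with probability tending to $1$ and for all parameters in $\mathcal S_T$,
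$$\begin{aligned}L_T(f)-L_T(f^0)&\le2\Lambda(G)+\int\big(2(G-1)\lambda^0-\lambda(f)+\lambda^0\big)dt\\&\le2C_2T\varepsilon_T^2+\frac2T\int\lambda^0dt-\int\big(\sqrt{\lambda(f)}-\sqrt{\lambda^0}\big)^2dt .\end{aligned}$$
The middle term is $O(\log T)$ on $\Omega_T$.

When $n_t\le1$, the intensity $\lambda^0$ lies in a fixed compact subset of $(0,\infty)$. For $y$ in such a set and $x\in\mathbb R$,
$$\big(\sqrt{(y+x)_+}-\sqrt y\big)^2\gtrsim x^2\wedge1.$$
Also, by (L) and the monotonicity of $\varphi$, we have $|\varphi(x)-\varphi(y)|\gtrsim|x-y|\wedge1$ for $y\in I$ and $x\in\mathbb R$. Write $\tilde v=\tilde f-\tilde f^0$. Lemma 4.1(c), applied to $f-f^0$, then gives a constant $c>0$ such that
$$L_T(f)-L_T(f^0)\le(2C_2+1)T\varepsilon_T^2-cT\big\||\tilde v|\wedge1\big\|_2^2 .$$
Together with (4.2), this shows that for $C_3$ large enough the set $\mathcal S_T\cap\{\||\tilde v|\wedge1\|_2^2>C_3\varepsilon_T^2\}$ has posterior mass $o_{\mathbb P_0}(1)$.

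**Removing the truncation.** On the rest of $\mathcal S_T$, inequality (4.1) gives
$$\|\tilde v\|_2^2\le(1+\|\tilde v\|_\infty^2)\,\big\||\tilde v|\wedge1\big\|_2^2\le C_3\varepsilon_T^2+O(J_T\varepsilon_T^2)\,\big(\|\tilde v\|_2^2+\varepsilon_T^2\big).$$
Since $J_T\varepsilon_T^2\to0$, it follows that $\|\tilde v\|_2^2\le2C_3\varepsilon_T^2$. ∎

### 4.3. Proof of Theorem 2.2

By Theorem 2.1 and (4.1), the posterior concentrates on parameters that are within $C\varepsilon_T$ of $\tilde f^0$ in $L_2$ and within $O(\eta_T)$ in $L_\infty$. These belong to $\mathcal F_R$, so
$$\Pi(\mathcal A_T|N)\xrightarrow{\mathbb P_0}1.\tag{4.3}$$

Put $Z=\sqrt T(\psi(f)-\hat\psi_T-\mathcal B_{J,T})$ and $V=\|w\|_L^2$. Fix $u\in\mathbb R$. The main task is to prove that
$$\sup_{\mathcal A_T}\Big|L_T(f_{u,J})-L_T(f)-uZ+\frac{u^2}2V\Big|\xrightarrow{\mathbb P_0}0 .\tag{4.4}$$
All bounds below are uniform over $j\in\mathcal J_T$ and $f\in\mathcal A_T(j)$, and we work on $\Omega_T$. By (R), any quantity that is $\preceq\eta_T$ tends to $0$.

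**Deterministic bounds.** Projections decrease norms, so $\|p_j\|_2\lesssim1$. With (i), this gives $\|p_j\|_\infty+\|w_j\|_\infty\lesssim1$. By the minimising property of $p_j$,
$$\|w-w_j\|_L=\|p-p_j\|_{L,\varphi}\lesssim\kappa_T\to0.\tag{4.5}$$
Set
$$\tilde v=\tilde f-\tilde f^0,\qquad v=f-f^0,\qquad d=f_{u,j}-f,\qquad \zeta=d+uw_j/\sqrt T .$$
We have $\|\tilde v\|_2\preceq\varepsilon_T$, and $\|\tilde v\|_\infty\preceq\eta_T$ by (4.1). The link is therefore evaluated only on a fixed neighbourhood of $I$ on which $\varphi''$ is bounded. Taylor's formula gives, pointwise,
$$|v|\lesssim|\tilde v|,\qquad|v-\bar\varphi^0\tilde v|\lesssim\tilde v^2,\qquad|d|\lesssim T^{-1/2},\qquad|\zeta|\lesssim T^{-1/2}\big(|\tilde v|+T^{-1/2}\big).\tag{4.6}$$
By Lemma 4.1(b),
$$\|v\|_T\preceq\varepsilon_T,\qquad\|d\|_T\preceq T^{-1/2},\qquad\|\zeta\|_T\preceq\varepsilon_TT^{-1/2}.\tag{4.7}$$

**The likelihood increment.** Let $a=\tilde\lambda(v)/\lambda^0$ and $b=\tilde\lambda(d)/\lambda^0$. At every time with $n_t\le C_0\log T$, we have $|a|\preceq\eta_T$ and $|b|\preceq T^{-1/2}$. Both are then less than $1/4$, so the positive parts in $\lambda(f)$ and $\lambda(f_{u,j})$ are inactive. Define
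$$\ell=\log\frac{\lambda(f_{u,j})}{\lambda(f)}=\int_0^b\frac{ds}{1+a+s}=b-ab-\frac{b^2}2+O\big(|b|(a^2+b^2)\big),\tag{4.8}$$
$$X=\ell+\frac u{\sqrt T}\,\frac{\tilde\lambda(w_j)}{\lambda^0}=(\ell-b)+\frac{\tilde\lambda(\zeta)}{\lambda^0}.$$
The increment $L_T(f_{u,j})-L_T(f)$ equals $\int\ell\,dN-\int b\lambda^0dt$, and therefore
$$L_T(f_{u,j})-L_T(f)=-uW_T(w_j)+\int X\,d\bar N+\int(\ell-b)\lambda^0dt .\tag{4.9}$$

**The martingale term.** Set $X=0$ at times with $n_t>C_0\log T$. This defines a predictable process on the whole probability space and changes nothing on $\Omega_T$. Since $|\ell-b|\lesssim|b|(|a|+|b|)$, the bounds (4.6) and (4.7) give
$$\sqrt T|X|\preceq\eta_T,\qquad\int X^2\lambda^0dt\preceq\|v\|_T^2+\|d\|_T^2+T\|\zeta\|_T^2\preceq\varepsilon_T^2 .$$
In particular $\sqrt T|X|\le1$.

For fixed $j$, the process $X$ depends on $\tilde f$ only through $\ell$, and the two intensities in (4.8) are at least $\lambda^0/2$. Hence $X$ is Lipschitz in $\tilde f$ with constant $O(\log T)$. Since $\mathcal A_T\subseteq\mathcal S_T$, Lemma 4.3 applies to each of the two families $G=e^{\pm\sqrt TX}$. Using $e^x-1-x\le x^2$ for $|x|\le1$, we obtain, with probability tending to $1$,
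$$\pm\sqrt T\int X\,d\bar N=\Lambda(G)+\int(G-1-\log G)\lambda^0dt\le C_2T\varepsilon_T^2+T\int X^2\lambda^0dt\preceq T\varepsilon_T^2 .$$
Thus $|\int X\,d\bar N|\preceq\eta_T$.

**The drift term.** By (4.8), the last integral in (4.9) equals $-T\langle v,d\rangle_T-\frac T2\|d\|_T^2$, up to an error
$$\lesssim T\big(\|v\|_T^2+\|d\|_T^2\big)\sup_{t,k}|b|\preceq\eta_T.$$
Replacing $d$ by $d-\zeta=-uw_j/\sqrt T$ costs at most $T\|\zeta\|_T(\|v\|_T+\|d\|_T+\|\zeta\|_T)\preceq\eta_T$. The drift is therefore
$$u\sqrt T\langle v,w_j\rangle_T-\frac{u^2}2\|w_j\|_T^2+o(1).$$
Let
$$\Xi_T=\max_{j\in\mathcal J_T}\ \sup_{\|v'\|_2\le1}\big|\langle v',w_j\rangle_T-\langle v',w_j\rangle_L\big|.$$
Summing Lemma 4.2 over $j$ gives $\mathbb E_0\Xi_T^2\lesssim J_T/T\lesssim\varepsilon_T^2$. Replacing $\langle\cdot,\cdot\rangle_T$ by $\langle\cdot,\cdot\rangle_L$ in the drift costs $\preceq\sqrt T\varepsilon_T\Xi_T=O_{\mathbb P_0}(\eta_T)$. By (4.5), $\|w_j\|_L^2\to V$. So (4.9) becomes
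$$L_T(f_{u,j})-L_T(f)=u\big(\sqrt T\langle v,w_j\rangle_L-W_T(w_j)\big)-\frac{u^2}2V+o_{\mathbb P_0}(1).\tag{4.10}$$

**The functional.** Let $\omega=v-\bar\varphi^0\tilde v$. By (4.6), $\|\omega\|_1\preceq\varepsilon_T^2$. By (i) and Lemma 4.2,
$$|\langle\omega,w-w_j\rangle_L|\le|\langle\omega,\tilde\psi^0_2\rangle_2|+|\langle\omega,w_j\rangle_L|\lesssim\|\omega\|_1\preceq\varepsilon_T^2 .$$
Since $\tilde f-\tilde f^{0,j}\in\mathcal E_j$ is orthogonal to $p-p_j$,
$$\langle\bar\varphi^0\tilde v,w-w_j\rangle_L=\langle\tilde v,p-p_j\rangle_{L,\varphi}=-\langle\tilde f^0-\tilde f^{0,j},p-p_j\rangle_{L,\varphi}.$$
By (ii), $\psi(f)-\psi(f^0)=\langle v,w\rangle_L+o(T^{-1/2})$. Substituting the definitions of $\hat\psi_T$ and $\mathcal B_{j,T}$, we get
$$Z=\sqrt T\langle v,w_j\rangle_L-W_T(w_j)+o_{\mathbb P_0}(1).$$
With (4.10), this proves (4.4).

**Conclusion.** Consider the random measure
$$\Pi_T^*=\sum_{j\in\mathcal J_T}\Pi(J=j|N)\ \Pi\big(\cdot\,\big|\,N,\mathcal A_T(j)\big),$$
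with the same terms omitted as in (iii). It has mass at most $1$ and dominates $\Pi(\cdot\cap\mathcal A_T|N)$. By (4.3), its total variation distance to the posterior tends to $0$ in probability.

The sum in (iii) is exactly $\int e^{L_T(f_{u,J})-L_T(f)}d\Pi_T^*$. By (4.4), for all $u$ in some interval $(-u_0,u_0)$,
$$\int e^{uZ}d\Pi^*_T\xrightarrow{\mathbb P_0}e^{u^2V/2}.$$
Every sequence $T_n\to\infty$ has a subsequence along which, almost surely, the total variation distance tends to $0$ and this convergence holds for all rational $u\in(-u_0,u_0)$. Along it, the laws of $Z$ under $\Pi_T^*$ are tight, and $e^{uZ}$ is uniformly integrable for $|u|<u_0$. Every weak limit thus has Laplace transform $e^{u^2V/2}$ near $0$, and so equals $\mathcal N(0,V)$. This proves the convergence in probability stated in the theorem. ∎

### 4.4. Proof of Corollary 2.1

By (F3) and (4.5),
$$\mathbb E_0\max_{j\in\mathcal J_T}W_T(w_j-w)^2\le\sum_{j\in\mathcal J_T}\|w_j-w\|_L^2\lesssim J_T\kappa_T^2\lesssim T\varepsilon_T^2\kappa_T^2\to0.$$
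By Theorem 2.1, with posterior probability tending to $1$, the space $\mathcal E_J$ contains a point within $C\varepsilon_T$ of $\tilde f^0$ in $L_2$. In that case $\|\tilde f^0-\tilde f^{0,J}\|_{L,\varphi}\lesssim\varepsilon_T$, and the first term of $\mathcal B_{J,T}$ is $O(\varepsilon_T\kappa_T)=o(T^{-1/2})$. ∎

## 5. Control of the number of points

For $i\in\mathbb Z$, let $\Delta_i=[4Ai,4A(i+1))$ and $I_i=\Delta_{i-1}\cup\Delta_i$. Let $m=\lfloor T/4A\rfloor$, with $T\ge1$. Note that $[t-A,t]\subset I_i$ for $t\in\Delta_i$.

**Lemma 5.1.** *There is $\tau>0$ such that $\mathbb E_0e^{\tau N(I_0)}<\infty$. Moreover, let each $Y_i$ be a measurable function of the restriction of $N$ to $I_i$, with $|Y_i|\le(1+N(I_i))^2$ for every configuration. Then*
$$\operatorname{Var}\Big(\sum_{i=0}^mY_i\Big)\lesssim T.$$

*Proof.* Let $S_l$ be the size of a cluster whose ancestor has mark $l$. Let $x_l^{(n)}$ be the logarithm of the Laplace transform at $\tau$ of the size of its first $n$ generations. Then $x^{(0)}=0$ and
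$$x_l^{(n+1)}=\tau+\sum_k\rho^0_{l,k}\big(e^{x_k^{(n)}}-1\big).$$
The vector $y=\sum_{n\ge0}(\rho^0)^n\mathbf 1$ is finite and satisfies $\rho^0y=y-\mathbf 1$. If $x^{(n)}\le2\tau y$, then for $\tau$ small enough, independently of $n$,
$$x^{(n+1)}\le2\tau y-\tau\mathbf 1+O(\tau^2)\le2\tau y.$$
By induction and monotone convergence, $\mathbb Ee^{\tau S_l}<\infty$. After halving $\tau$, we also have $\mathbb E[S_le^{\tau S_l}]<\infty$.

Let $\mu$ be the intensity of the Poisson process of clusters in (F1), and let $|c|$ be the size of a cluster $c$. The translations that make $c$ meet $I_i$ have Lebesgue measure at most $8A|c|$. Hence, for $F\ge0$,
$$\int F(|c|)\,\mathbf 1_{\{c\text{ meets }I_i\}}\,\mu(dc)\le8A\sum_l\nu_l^0\,\mathbb E[S_lF(S_l)].\tag{5.1}$$
By the Laplace functional of a Poisson process, $\log\mathbb E_0e^{\tau N(I_0)}=\int(e^{\tau c(I_0)}-1)\,\mu(dc)$, which is finite by (5.1).

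Let $Y=\sum_{i=0}^mY_i$. Adding a cluster $c$ changes $Y_i$ only if $c$ meets $I_i$, which happens for at most $2|c|$ indices. Each change is at most $2(1+N(I_i)+|c|)^2$. By the Cauchy–Schwarz inequality and stationarity,
$$\mathbb E_0(D_cY)^2\lesssim|c|^5\sum_{i=0}^m\mathbf 1_{\{c\text{ meets }I_i\}}.$$
The variance bound follows from (F2) and (5.1). ∎

**Proof of Lemma 4.1.** Let $n^*=\max_{0\le i\le m}N(I_i)$. Then $n_t\le n^*$ on $[0,T]$ and $N([-A,T])\lesssim Tn^*$. By Lemma 5.1 and a union bound, $n^*\le C_0\log T$ with probability tending to $1$, for $C_0=2/\tau$. This gives (a).

For $v=(\xi,\mathbf g)$, the Cauchy–Schwarz inequality gives
$$\tilde\lambda_t^k(v)^2\le(1+n^*)\Big(\xi_k^2+\sum_l\int_{[t-A,t)}g_{l,k}(t-s)^2\,dN_s^l\Big).$$
Integrating in $t$, we get $\|v\|_T^2\lesssim(1+n^*)^2\|v\|_2^2$. This gives (b). Taking expectations at $T=1$ gives $\|v\|_L\lesssim\|v\|_2$.

For (c), call $\Delta_i$ an *$l$-block* if it contains exactly one point, and this point has mark $l$ and lies in $4Ai+(A,2A)$. By (5.1), the clusters that meet $\Delta_0$ have finite $\mu$-measure. Among them, the childless ancestors of mark $l$ in $(A,2A)$ have measure $A\nu_l^0e^{-\sum_k\rho^0_{l,k}}>0$. Thus $\Delta_0$ is an $l$-block with positive probability.

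By Lemma 5.1 and Chebyshev's inequality, there is $c>0$ such that, with probability tending to $1$, the interval $[0,T]$ contains at least $cT$ $l$-blocks for every $l$. Let $\Omega_T$ be the intersection of this event with $\{n^*\le C_0\log T\}$.

Consider an $l$-block $\Delta_i$ with point $s$.

- For $t\in(s,s+A]$, we have $n_t=1$ and $\tilde\lambda^k_t(v)=\xi_k+g_{l,k}(t-s)$.
- For $t\in4Ai+[3A,4A)$, we have $n_t=0$ and $\tilde\lambda_t^k(v)=\xi_k$.

With $q(x)=x^2\wedge1$, the block therefore contributes to the integral in (c) at least
$$\sum_k\int_0^A\big[q(\xi_k)+q(\xi_k+g_{l,k}(x))\big]dx\ \gtrsim\ \sum_k\Big[q(\xi_k)+\int_0^Aq(g_{l,k}(x))\,dx\Big].$$
Here we used $q(x+y)\le2q(x)+2q(y)$. Summing over the blocks and over $l$ proves (c).

Finally, apply (c) to $\epsilon v$, divide by $\epsilon^2$ and let $\epsilon\to0$. Since $\lambda^0$ is bounded when $n_t\le1$, this gives $\|v\|_T^2\gtrsim\|v\|_2^2$ on $\Omega_T$. Taking expectations gives $\|v\|_L\gtrsim\|v\|_2$. ∎

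## 6. Technical lemmas

### 6.1. Proof of Lemma 4.2

We may assume that $\|w\|_\infty=1$. Put $z=\tilde\lambda(w)/\lambda^0$, so that $|z_t^k|\lesssim1+n_t$. Exchanging the integrals in $t$ and $s$ gives $\langle v,w\rangle_T=\langle v,\Gamma\rangle_2$, where $\Gamma$ is the random function on $\mathcal X$ defined by
$$\Gamma(k)=\frac1T\int_0^Tz^k_t\,dt,\qquad\Gamma(l,k,x)=\frac1T\int_{[-x,T-x]}z^k_{s+x}\,dN^l_s .$$
Fix $y\in\mathcal X$, and split $T\Gamma(y)$ according to the block $\Delta_i$ that contains $t$ or $s+x$. The $i$-th piece depends only on the restriction of $N$ to $I_i$, and is at most a constant times $(1+N(I_i))^2$ in absolute value. By Lemma 5.1, uniformly in $y$,
$$\mathbb E_0|\Gamma(y)|\lesssim1,\qquad\operatorname{Var}\Gamma(y)\lesssim1/T.$$
The first bound gives $|\langle v,w\rangle_L|=|\langle v,\mathbb E_0\Gamma\rangle_2|\lesssim\|v\|_1$. The supremum in the lemma equals $\|\Gamma-\mathbb E_0\Gamma\|_2^2$, whose expectation is $\int_{\mathcal X}\operatorname{Var}\Gamma(y)\,dy\lesssim1/T$. ∎

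### 6.2. Proof of Lemma 4.3

By (2.1), there is a constant $C$ such that $\|\tilde f-\tilde f'\|_\infty\le T^C\|(\nu,\boldsymbol\theta)-(\nu',\boldsymbol\theta')\|_\infty$ in every dimension $j\le J_T$. For each such $j$, partition the coefficient space into cubes of side $T^{-C-5}$. Choose one index in every cube that meets the index set.

The logarithm of the total number of chosen indices is $\lesssim T\varepsilon_T^2+J_T\log T$, hence at most $C'T\varepsilon_T^2$ for some $C'$. By (F3), Markov's inequality and a union bound, all of them satisfy
$$\Lambda(G_\sigma)\le(C'+1)T\varepsilon_T^2$$
with probability at least $1-e^{-T\varepsilon_T^2}$.

On $\Omega_T$, two indices in the same cube satisfy $|G_\sigma-G_{\sigma'}|\le T^{-3}$. Since $G\ge1/T$, they also satisfy $|\log G_\sigma-\log G_{\sigma'}|\le T^{-2}$. By Lemma 4.1(a),
$$|\Lambda(G_\sigma)-\Lambda(G_{\sigma'})|\lesssim\frac{\log T}{T}.$$
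The lemma follows with $C_2=C'+2$. ∎

## References

[1] Brémaud, P. (1981). *Point Processes and Queues: Martingale Dynamics*. Springer.

[2] Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* **43** 2353–2383.

[3] Daley, D. J. and Vere-Jones, D. (2003). *An Introduction to the Theory of Point Processes*, Vol. I, 2nd ed. Springer.

[4] Donnet, S., Rivoirard, V. and Rousseau, J. (2020). Nonparametric Bayesian estimation for multivariate Hawkes processes. *Ann. Statist.* **48** 2698–2727.

[5] Duverger, M. and Rousseau, J. (2026). The Bernstein-von Mises theorem and efficiency for semiparametric inference in multivariate Hawkes processes. arXiv:2603.23655.

[6] Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

[7] Hansen, N. R., Reynaud-Bouret, P. and Rivoirard, V. (2015). Lasso and probabilistic inequalities for multivariate point processes. *Bernoulli* **21** 83–143.

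[8] Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes. *Biometrika* **58** 83–90.

[9] Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. *J. Appl. Probab.* **11** 493–503.

[10] Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* **150** 663–690.

[11] Leblanc, T. (2024). Exponential moments for Hawkes processes under minimal assumptions. *Electron. Commun. Probab.* **29**.

[12] Reynaud-Bouret, P. and Roy, E. (2007). Some non asymptotic tail estimates for Hawkes processes. *Bull. Belg. Math. Soc. Simon Stevin* **13** 883–896.

[13] Rivoirard, V. and Rousseau, J. (2012). Bernstein–von Mises theorem for linear functionals of the density. *Ann. Statist.* **40** 1489–1523.

[14] Rousseau, J., Rivoirard, V. and Sulem, D. (2025). Estimation in linear high dimensional Hawkes processes: a Bayesian approach. arXiv:2510.24182.

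[15] Shen, X. and Wasserman, L. (2001). Rates of convergence of posterior distributions. *Ann. Statist.* **29** 687–714.

[16] Sulem, D., Rivoirard, V. and Rousseau, J. (2024). Bayesian estimation of nonlinear Hawkes processes. *Bernoulli* **30** 1257–1286.

[17] van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* **23** 1779–1801.

[18] Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Related Fields* **118** 427–438.
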